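# Type, Martingale Type and the Size of the Adversary in Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret exponent on the unit ball of every infinite-dimensional Banach space $\mathfrak B$, as a function of both the horizon $T$ and the number $2^k$ of convex Lipschitz losses available to the adversary. Let $1/\alpha$ and $1/\beta$ be the best Rademacher type and the best martingale type of $\mathfrak B^\star$. For all $k\ge 3\lceil\log_2T\rceil$, the worst-case minimax regret is
$$T^{o(1)}\min\Big\{T^\beta,\ \big(Tk^{1-\alpha}\big)^{\beta/(1+\beta-\alpha)}\Big\}.$$
The same formula holds for $2^{-k}$-smoothed adversaries. The known characterization by martingale type is the case of unrestricted $k$, where we prove the endpoint lower bound $T^\beta$ with constant one. Unless $\alpha=\beta$, polynomially many convex losses force polynomially more regret than polynomially many linear losses.

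## 1 Introduction

In an online convex game, a player repeatedly picks a point of a convex set and then pays a convex loss chosen by an adversary. Sridharan and Tewari [1] asked how the regret depends on the geometry when this set is the unit ball of a Banach space $\mathfrak B$. Their main result, Theorem 3 of [1], states that the linear and convex-Lipschitz games both have minimax regret $T^{\alpha+o(1)}$, where $1/\alpha$ is the best Rademacher type of $\mathfrak B^\star$.

The upper bound in that statement needs a correction. Lemma 14 of [1] moves a supremum over later losses outside an expectation over earlier rounds, which ignores the adversary's ability to adapt. The conference version [2] instead uses the best *martingale* type $1/\beta$, which gives the exponent $\beta$. Rademacher type thereby disappears from the answer.

We show that both types enter a finer characterization. A martingale of length $T$ may use exponentially many different losses along its branches. If the adversary has only $2^k$ losses, then the worst-case minimax regret is, up to a factor $T^{o(1)}$,
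$$\Gamma_{\alpha,\beta}(T,k):=\min\Big\{T^\beta,\ \big(Tk^{1-\alpha}\big)^{\beta/(1+\beta-\alpha)}\Big\}.\tag{1}$$
Both the upper and the lower bound hold in *each* infinite-dimensional space. They match up to powers of $\log T$ whenever the two best types are attained.

The formula also separates convex from linear losses. James's nonreflexive space of type 2 [8] yields a ball on which polynomially many linear losses force regret about $\sqrt T$, polynomially many convex losses force about $T^{2/3}$, and an unrestricted adversary forces regret $T$.

Our lower bound uses an analogue of the Maurey–Pisier theorem for martingale type. The exponent $\beta$ is always witnessed by a binary tree of functionals, each of which is almost a multiple of the indicator of the leaves below it.

The strongest earlier results on the unrestricted game are the bounds by sequential Rademacher complexity [2, 3] and the universality theorems for regularized strategies [4, 5]. For smoothed adversaries, Haghtalab et al. [6] and Block et al. [7] bound regret through VC and fat-shattering dimensions. This gives the exponent for small classes of *linear* losses. It does not cover general convex losses, for which uniform convergence fails even in Hilbert space [12].

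Several of our tools are borrowed. The rejection-sampling coupling comes from [6, 7], and sequential symmetrization from [3]. Our compression lemma is a form of the stability of bagging [13]. Covers indexed by mistakes appear in [14], and chaining against a negative offset appears in [15]. Encoding a prefix by block codes on dyadic intervals follows the tree codes of Evans, Klugerman and Schulman (see [16]).

Section 2 fixes notation and lists the facts we quote. Section 3 states the bounds and derives the characterization. Section 4 proves the upper bound, Section 5 constructs the adversary, and Section 6 discusses what remains open. Supporting results are proved in the appendix.

## 2 Preliminaries

### 2.1 Regret and Minimax Value

Let $\mathfrak B$ be an infinite-dimensional real Banach space with closed unit ball $\mathcal W$. Let $\mathrm{cvx}$ be the set of convex 1-Lipschitz functions on $\mathcal W$, and let $\mathrm{lin}$ be the unit ball of $\mathfrak B^\star$. We write $\log$ for the logarithm to base 2. The letters $c,C$ denote positive universal constants.

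A player strategy $W$ chooses $w_t\in\mathcal W$ as a function of $\ell_{1:t-1}$. For $\mathcal F\subseteq\mathrm{cvx}$, set
$$\mathrm{Reg}(W,\ell_{1:T})=\sum_{t=1}^T\ell_t(w_t)-\inf_{u\in\mathcal W}\sum_{t=1}^T\ell_t(u),\qquad V_T(\mathcal F)=\inf_W\sup_{\ell_{1:T}\in\mathcal F^T}\mathrm{Reg}(W,\ell_{1:T}).$$
We write $V_T$ for the common value $V_T(\mathrm{cvx})=V_T(\mathrm{lin})$ [11].

**Definition 1.** *For an integer $k\ge1$, let*
$$V_{T,k}=\sup\{V_T(\mathcal F):\mathcal F\subseteq\mathrm{cvx},\ |\mathcal F|\le2^k\}.$$
*Define $V^{\rm lin}_{T,k}$ in the same way with $\mathcal F\subseteq\mathrm{lin}$. The smoothed value is*
$$V^{\rm sm}_{T,k}=\sup_{\mathcal F,\nu}\ \inf_W\ \sup_Q\ \mathbb E_{\ell_{1:T}\sim Q}\,\mathrm{Reg}(W,\ell_{1:T}).$$
*Here $\mathcal F\subseteq\mathrm{cvx}$ is finite but of any size, and $\nu$ is a distribution on $\mathcal F$. The law $Q$ ranges over those for which the conditional law of each $\ell_t$ given the past is at most $2^k\nu$.*

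Taking $\nu$ uniform shows that $V^{\rm lin}_{T,k}\le V_{T,k}\le V^{\rm sm}_{T,k}\le V_T$.

### 2.2 Type and M-type

Throughout, $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs. A sequence is *predictable* if its $t$-th term is a function of $\epsilon_{1:t-1}$.

A space has *M-type* $p\in[1,2]$ if, for some $K$, all its finite martingale difference sequences satisfy $\mathbb E\|\sum d_t\|^p\le K\sum\mathbb E\|d_t\|^p$. It has *type* $p$ if this holds for $d_t=\epsilon_tx_t$ with fixed vectors $x_t$. Let $1/\alpha$ and $1/\beta$ be the suprema of the types and of the M-types of $\mathfrak B^\star$. Then $1/2\le\alpha\le\beta\le1$.

For a symmetric set $G\subseteq\mathrm{lin}$, put
$$R_n=\sup_{x_1,\dots,x_n\in\mathrm{lin}}\mathbb E\Big\|\sum_{t\le n}\epsilon_tx_t\Big\|,\qquad S_n(G)=\sup_{x_t\in G\text{ predictable}}\mathbb E\Big\|\sum_{t\le n}\epsilon_tx_t\Big\|,$$
and write $S_n=S_n(\mathrm{lin})$. We use the following known facts.

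- **(F1)** $S_n(G)\le V_n(G)\le2S_n(G)$ [2, 3].
- **(F2)** If $S_n=O(n^{1/r})$ with $1<r\le 2$, then $\mathfrak B^\star$ has every M-type $r'\in[1,r)$ [10, 4].
- **(F3)** (Maurey–Pisier [9].) Let $Y$ be infinite-dimensional and let $p$ be the supremum of its types. For all $n$ and $\delta>0$ there are $y_1,\dots,y_n\in Y$ with $(1-\delta)\|a\|_p\le\|\sum a_iy_i\|\le\|a\|_p$ for all $a\in\mathbb R^n$. In particular, $R_n\ge n^\alpha$.
- **(F4)** (Helly.) A functional of norm less than 1 on a finite-dimensional subspace of $\mathfrak B^\star$ is evaluation at some point of $\mathcal W$.

## 3 Convex-Lipschitz and Linear Games

The upper bound splits the regret into two parts. One is a statistical error with $m$ samples. The other is the value of an unrestricted game lasting only $mk$ rounds.

**Theorem 2.** *Let $T\ge4$, $k\ge\log T$ and $1\le m\le T/k$ be integers. Then*
$$V^{\rm sm}_{T,k}\le C\log^2T\,\Big(\frac{TR_m}{m}+V_{mk}\Big).$$
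*If $G\subseteq\mathrm{lin}$ is symmetric and $|G|\le2^k$, the same bound holds for $V_T(G)$, with $V_{mk}(G)$ in place of $V_{mk}$.*

The lower bound has two corresponding terms.

**Theorem 3.** *Let $m$ be a power of two and let $b$ be an integer with $2^b\ge2m$ and $mb\le T$. Then*
$$V_{T,3b}\ge c\min\Big\{(mb)^\beta,\ \frac{Tm^{\alpha-1}}{\log^{3/2}(2m)}\Big\}.$$

These are proved in Sections 4 and 5. Balancing the terms gives our main result.

**Theorem 4.** *Suppose $\mathfrak B^\star$ has type $p$ and M-type $r$, where $1\le r\le p\le2$. There is a constant $K$, depending only on the corresponding type constants, such that for all $T\ge4$ and $k\ge3\lceil\log T\rceil$,*
$$\frac{c\,\Gamma_{\alpha,\beta}(T,k)}{\log^{3/2}T}\ \le\ V_{T,k}\ \le\ V^{\rm sm}_{T,k}\ \le\ K\log^2T\ \Gamma_{1/p,1/r}(T,k).\tag{2}$$
*Hence both values equal $T^{o(1)}\Gamma_{\alpha,\beta}(T,k)$, uniformly in $k$. For the unrestricted game and every $T\ge1$,*
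$$T^\beta\le V_T\le KT^{1/r}.\tag{3}$$

*Proof.* The upper bound in (3) is known and follows from (F1). The lower bound is Lemma 14.

For the lower bound in (2), let
$$N=\min\{T,(Tk^{1-\alpha})^{1/(1+\beta-\alpha)}\},$$
so that $\Gamma_{\alpha,\beta}(T,k)=N^\beta$. Since $2-\alpha\ge1+\beta-\alpha$, we have $N\ge\min\{k,T\}$. Put $b=\min\{\lfloor k/3\rfloor,T\}$, and let $m$ be the largest power of two with $mb\le N$. Then $2m\le T\le2^b$ and $mb\ge N/2$.

If $b=T$, then $m=1$ and $Tm^{\alpha-1}\ge N^\beta$. Otherwise $b\ge k/5$, and
$$Tm^{\alpha-1}\ge T(b/N)^{1-\alpha}\ge N^\beta/5.$$
Theorem 3 now gives the lower bound.

For the upper bound, define $N$ with $(1/p,1/r)$ in place of $(\alpha,\beta)$. If $N=T$, use (3). Otherwise $k\le N<T$, and we apply Theorem 2 with $m=\lfloor N/k\rfloor\ge N/(2k)$. Up to the type constants, its two terms are at most $Tm^{1/p-1}\le2N^{1/r}$ and $(mk)^{1/r}\le N^{1/r}$.

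Finally, let $p\to1/\alpha$ and $r\to1/\beta$. The resulting estimate is uniform in $k$ because $\Gamma$ does not depend on $k$ once $k\ge T$. ∎

For small linear classes, Theorem 2 recovers the rate stated in [1]. At the level of exponents this also follows from [7].

**Corollary 5.** *For $T\ge4$ and $k\ge3\lceil\log T\rceil$,*
$$R_T\le V^{\rm lin}_{T,k}\le Ck\log^6T\ R_{\lceil T/k\rceil}.$$

*Proof.* For the lower bound, play $\epsilon_tx_t$ from the class $\{\pm x_1,\dots,\pm x_T\}$.

For the upper bound, apply Theorem 2 to $G=\mathcal F\cup-\mathcal F$, with $k+1$ in place of $k$. By Lemma 8,
$$V_{m(k+1)}(G)\le4\sqrt{m(k+1)/T}\ V_T(G).$$
Take $m=\lfloor T/(C'k\log^4T)\rfloor$ with $C'$ a large constant. If $m\ge1$, the term containing $V_T(G)$ can be absorbed into the left side. This leaves $V_T(G)\le C\log^2T\cdot TR_m/m$, which gives the claim. If $m=0$, use $V_T(G)\le2T$. ∎

**Corollary 6.** *If $3\lceil\log T\rceil\le k\le T^{o(1)}$, then*
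$$V^{\rm lin}_{T,k}=T^{\alpha+o(1)},\qquad V_{T,k}=T^{\frac{\beta}{1+\beta-\alpha}+o(1)},\qquad V_T=T^{\beta+o(1)}.$$
*The three exponents coincide if $\alpha=\beta$ and are strictly increasing otherwise. There is a separable space in which they are $1/2$, $2/3$ and $1$.*

*Proof.* The rates follow from Theorem 4, Corollary 5 and (F3). If $\alpha<\beta$, the middle exponent is less than $\beta$, and it exceeds $\alpha$ by $(\beta-\alpha)(1-\alpha)/(1+\beta-\alpha)>0$.

Let $X$ be nonreflexive and of type 2 [8], and let $\mathfrak B$ be a separable nonreflexive closed subspace of $X^\star$. Then $\mathfrak B^\star$ is a quotient of $X^{\star\star}$, so it has type 2. A space of M-type greater than 1 is reflexive [10], so $\beta=1$. ∎

## 4 Smoothed Games

We approximate the losses of the best comparator in two ways. Sample compression approximates them on average, using only $R_m$. A strategy for the linear game approximates their affine minorants in every round. Clipping the first approximation to a neighborhood of the second gives increments that are small in both senses.

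*Proof of Theorem 2.* Fix $\mathcal F$ and $\nu$. For the first assertion put $G=\mathrm{lin}$. For the second, take $\mathcal F=G$ with $\nu$ uniform; the case $G=\{0\}$ is trivial. Additive constants do not affect regret, so assume $f(0)=0$, and hence $|f|\le1$, for all $f\in\mathcal F$. Write $D=mk$ and $\rho=TR_m/m$. Lemma 8 gives $\rho\ge\sqrt T/2$.

**Symmetrization.** The admissible laws $Q$ form a compact convex subset of a finite-dimensional simplex. Expected regret is linear in $Q$ and convex in the strategy. By the minimax theorem [17], it suffices to bound, for each $Q$,
$$V_Q=\mathbb E\Big[\sum_th_t-\inf_{u\in\mathcal W}\sum_t\ell_t(u)\Big],\qquad h_t=\inf_{w\in\mathcal W}\sum_f\mu_t(f)f(w),$$
where $\mu_t$ is the conditional law of $\ell_t$ given the past.

Lemma 9 provides affine functions $a_{t,f}\le f$, determined by $\mu_t$, with linear parts in $G$. On $\mathcal W$ they satisfy $|a_{t,f}|\le3$ and $\sum_f\mu_t(f)a_{t,f}\ge h_t$. For the second assertion we simply take $a_{t,f}=f$.

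Generate the losses as follows. Draw a *pool* of independent variables $Z_{t,i}\sim\nu$ and $\omega_{t,i}\sim\mathrm{Unif}[0,1]$, for $t\le T$ and $i\ge1$. In round $t$, accept $Z_{t,i}$ if
$$\omega_{t,i}\le2^{-k}\mu_t(Z_{t,i})/\nu(Z_{t,i}).$$
Let $f_t^+,f_t^-$ be the first two accepted functions, let $a_t^\pm$ be their minorants, and put $\ell_t=f_t^{\epsilon_t}$.

Given the earlier rounds, $f_t^+$ and $f_t^-$ are independent with law $\mu_t$. Thus $\ell_{1:T}\sim Q$, and the law of $f_t^{-\epsilon_t}$ given $\ell_{1:T}$ is $\mu_t$. For any $u_0\in\mathcal W$ that is a function of $\ell_{1:T}$, we get
$$\mathbb Eh_t\le\mathbb E\,a_t^{-\epsilon_t}(u_0).\tag{4}$$

Let $\mathcal F_0=\{Z_{t,i}:t\le T,\ i\le2^{k+1}T^2\}$, so that $\log|\mathcal F_0|\le5k$. The index of the second acceptance has mean $2^{k+1}$. By Markov's inequality, the event $\mathcal E$ that all $\ell_t$ lie in $\mathcal F_0$ has probability at least $1-1/T$. Once the pool is fixed, $\mathcal F_0$ is fixed and $f_t^\pm,a_t^\pm$ are predictable.

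**The two approximations.** Let $J=\lceil\log_4D\rceil\le\log T$. For $0\le j\le J$, put
$$m_j=\lceil m4^{-j}\rceil,\qquad D_j=\lceil D4^{-j}\rceil,\qquad\theta_j=8\cdot2^jV_D(G)/D.$$
Choose $u=u(\ell_{1:T})$ with total loss within 1 of the infimum. Lemmas 8 and 10 give points $u_j$, depending only on $\ell_{1:T}$, such that
$$\sum_t|\ell_t(u_j)-\ell_t(u)|\le14\cdot2^j\rho.\tag{5}$$
On $\mathcal E$, the point $u_j$ belongs to a set of size at most $(|\mathcal F_0|(2T+1))^{m_j-1}$ that is determined by the pool.

By Lemmas 8 and 11, the pool also determines a family of at most $(4T+1)^{D_j-1}$ predictable sequences of pairs. For every realization of the signs, some member $v_j$ of this family satisfies
$$|v_{j,t}^\pm-a_t^\pm(u_0)|\le\theta_j\quad\text{for all }t.\tag{6}$$

**Clipping.** Let $H_{j,t}^\pm$ be the point nearest to $f_t^\pm(u_j)$ in the interval $[v_{j,t}^\pm-3\theta_j,\ v_{j,t}^\pm+3\theta_j]$. By (6), these intervals contain $a_t^\pm(u_0)$. They increase with $j$, since consecutive centers differ by at most $3\theta_j$. Writing $\Delta_j=H_j-H_{j+1}$, we obtain
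$$a_t^\pm(u_0)\le H_{0,t}^\pm\le f_t^\pm(u_0),\qquad|\Delta_{j,t}^\pm|\le12\theta_j.\tag{7}$$

Put $e_t=\ell_t(u_0)-H_{0,t}^{\epsilon_t}\ge0$ and $\Xi=\sum_te_t$. The value $H_{0,t}^{\epsilon_t}$ lies in the interval at every level, and projection onto an interval is a contraction. Therefore
$$|H_{j,t}^{\epsilon_t}-H_{0,t}^{\epsilon_t}|\le|\ell_t(u_j)-\ell_t(u_0)|+e_t.$$
Applying this at levels $j$ and $j+1$ and using (5) gives
$$\sum_t|\Delta_{j,t}^{\epsilon_t}|\le70\cdot2^j\rho+2\Xi.$$
Set $\lambda_j=2^{-j}/(192\theta_j)$. Together with (7), this yields
$$4\lambda_j\sum_t(\Delta_{j,t}^{\epsilon_t})^2\le18\rho+2^{-j-1}\Xi.\tag{8}$$

**Chaining.** Condition on the pool and fix $j<J$. Each fixed choice of $u_j,u_{j+1},v_j,v_{j+1}$ from the finite families above defines a predictable candidate for $\Delta_j$. Truncate each candidate to $[-12\theta_j,12\theta_j]$, add the zero sequence, and call the resulting family $\mathcal D_j$. The cardinality bounds give $\ln|\mathcal D_j|\le CD4^{-j}\log T$. Define
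$$Y_j=\max_{\Delta\in\mathcal D_j}\sum_t\Big[\Delta_t^{-\epsilon_t}-\Delta_t^{\epsilon_t}-4\lambda_j(\Delta_t^{\epsilon_t})^2\Big]\ge0.$$
Since $12\lambda_j\theta_j\le1/16$, Lemma 12 gives
$$\mathbb EY_j\le\frac{\ln|\mathcal D_j|}{\lambda_j}\le CV_D(G)\log T.$$

At level $J$ both families are singletons, so $H_J$ is predictable. It is bounded by 3. Hence $M=\sum_t(H_{J,t}^{-\epsilon_t}-H_{J,t}^{\epsilon_t})$ satisfies $\mathbb E|M|\le6\sqrt T$.

On $\mathcal E$, inequalities (7) and (8) give
$$\sum_t\big[a_t^{-\epsilon_t}(u_0)-\ell_t(u_0)\big]\le\sum_t\big[H_{0,t}^{-\epsilon_t}-H_{0,t}^{\epsilon_t}\big]-\Xi\le\sum_{j<J}Y_j+18J\rho+|M|.$$
The terms in $\Xi$ drop out because $\sum_j2^{-j-1}\le1$. Off $\mathcal E$, the left side is at most $2T$. Take expectations and use (4), together with (5) for $j=0$, to get
$$V_Q\le CJ\,V_D(G)\log T+18J\rho+6\sqrt T+14\rho+3.$$
This proves both assertions. ∎

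## 5 Strategy for the Adversary

A martingale of large norm does not by itself control how a functional on one branch acts on comparators from other branches. We need this control in order to combine many functionals into one convex loss. The following theorem, proved in the appendix, supplies it. We write $s\preceq\sigma$ when the word $s$ is a prefix of $\sigma$.

**Theorem 7.** *Let $D\ge1$, $0<\gamma<D^{\beta-1}$ and $\eta>0$. There are $z_s\in\mathrm{lin}$, indexed by the nonempty binary words of length at most $D$, and $u_\sigma\in\mathcal W$, indexed by $\sigma\in\{0,1\}^D$, such that*
$$|z_s(u_\sigma)-\gamma\mathbf 1[s\preceq\sigma]|\le\eta\qquad\text{for all }s,\sigma.$$

The adversary will reveal a random leaf slowly, and the player pays for each bit that it fails to predict. In the remaining rounds, the adversary uses a code to check that the player has stayed on the revealed branch. Martingale type sets the price of a bit, and Rademacher type sets the strength of a check.

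*Proof of Theorem 3.* Put $D=mb$ and $\Lambda=\log(2m)$.

**The code.** Regard $\sigma\in\{0,1\}^D$ as $m$ elements of the field $\mathbb F$ of order $2^b$. For each dyadic interval $I\subseteq\{1,\dots,m\}$, use the elements indexed by $I$ as the coefficients of a polynomial of degree less than $|I|$. Let $c_{I,e}(\sigma)$, for $1\le e\le2|I|$, be its values at $2|I|$ fixed distinct points. If two words differ on $I$, at least half of these symbols differ. The total number of pairs $(I,e)$ is $P=2m\Lambda$.

**The embedding.** Apply Theorem 7 with margin $0.9D^{\beta-1}$, and let $E$ be the span of the $z_s$. Choose finitely many points of $\mathcal W$ such that each $z\in E$ attains at least half its norm at one of them. Let $Y\subseteq\mathfrak B^\star$ be their annihilator. For $z\in E$ and $y\in Y$,
$$\|z\|\le2\|z+y\|,\qquad\|y\|\le3\|z+y\|.$$
The space $Y$ has finite codimension, so it has the same types as $\mathfrak B^\star$. Apply (F3) with $\delta=1/2$ to obtain vectors $y_{I,e,v}\in Y$, where $v\in\mathbb F$. By Hölder's inequality, the functional
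$$z+\sum a_{I,e,v}\,y_{I,e,v}\ \longmapsto\ z(u_\sigma)+P^{\alpha-1}\sum_{I,e}a_{I,e,c_{I,e}(\sigma)}$$
has norm at most $2+6=8$. Divide it by 9 and apply (F4). With $\gamma=D^{\beta-1}/10$ and $\zeta=P^{\alpha-1}/9$, we obtain $w_\sigma\in\mathcal W$ such that
$$|z_s(w_\sigma)-\gamma\mathbf 1[s\preceq\sigma]|\le\eta,\qquad y_{I,e,v}(w_\sigma)=\zeta\mathbf 1[c_{I,e}(\sigma)=v].\tag{9}$$
For the empty word, let $z_\emptyset$ be the constant function $\gamma$.

**The losses.** Let $\mathcal K$ be the convex hull of the $w_\sigma$. The class consists of the functions $\frac12(g+\operatorname{dist}(\cdot,\mathcal K))$, where $g$ is zero or one of the following:

- a *check* $g_{I,e,v}=\zeta-y_{I,e,v}$;
- a *move* $g_{i,s}=\frac12\max_{r\in\{0,1\}^{ib}}(z_r-z_{rs})$, where $0\le i<m$ and $s$ is a nonempty word of length at most $b$.

All these functions are convex and 1-Lipschitz. Their number is at most $2m(\Lambda+1)2^b\le(2m)^22^b\le2^{3b}$.

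**The strategy.** Draw $\sigma$ uniformly, start a counter at $d=0$, and put $\kappa=D/(2T)\le1/2$. A round is *active* if it starts with $d<D$. In inactive rounds use $g=0$. In an active round let $i=\lfloor d/b\rfloor$ and proceed as follows.

- With probability $\kappa$, use the move $g_{i,s}$, where $s$ consists of bits $ib+1,\dots,d+1$ of $\sigma$. Then increase $d$ by one.
- Otherwise, choose one of the $\Lambda$ dyadic lengths uniformly. The binary expansion of $i$ partitions $\{1,\dots,i\}$ into dyadic intervals of distinct lengths. If one of them, $I$, has the chosen length, draw $e$ uniformly and use $g_{I,e,c_{I,e}(\sigma)}$. If none does, use $g=0$.

By Markov's inequality, all $T$ rounds are active with probability at least $1/2$. By (9), $g(w_\sigma)\le\eta$ in every round. For a move, this is because $r\preceq\sigma$ holds exactly when $rs\preceq\sigma$.

**The player's loss.** Let $\bar w=\sum_\tau\lambda_\tau w_\tau$ be a point of $\mathcal K$ nearest to the player's choice. Since $g$ is 1-Lipschitz, the player pays at least $g(\bar w)/2$.

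Condition on the past in an active round. Let $r$ be the first $ib$ bits of $\sigma$, and let $\lambda=\sum_{\tau\succeq r}\lambda_\tau$. The next bit of $\sigma$ is uniform, so the expected weight of the leaves extending $rs$ is at most $\lambda/2$. A move therefore has $\mathbb Eg(\bar w)\ge\gamma\lambda/4-\eta$.

Every $\tau$ not extending $r$ differs from $\sigma$ on some interval of the partition. The second option therefore has $\mathbb Eg(\bar w)\ge\zeta(1-\lambda)/(2\Lambda)$. Altogether,
$$\mathbb Eg(\bar w)\ge\frac{\kappa\gamma\lambda}{4}+\frac{\zeta(1-\lambda)}{4\Lambda}-\eta\ge\frac14\min\Big\{\kappa\gamma,\frac\zeta\Lambda\Big\}-\eta.$$
The expected regret is thus at least $\frac T{16}\min\{\kappa\gamma,\zeta/\Lambda\}-\eta T$. Here $T\kappa\gamma=D^\beta/20$, and $\zeta/\Lambda\ge c\,m^{\alpha-1}\Lambda^{-3/2}$ because $\alpha\ge1/2$. Let $\eta\to0$. ∎

## 6 Discussion

Theorem 4 determines how large a class must be to realize the full difficulty of a space. If $\alpha<\beta$, the value $V_{T,k}$ reaches $T^{\beta-o(1)}$ exactly when $k\ge T^{(\beta-\alpha)/(1-\alpha)-o(1)}$.

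The theorem also applies to the uniformly compact classes assumed in [1]. If $\mathcal F$ has a $1/T$-net of size $2^k$ in the supremum norm, rounding each loss to the net gives $V_T(\mathcal F)\le V_{T,k}+2$.

Several questions remain. We have not found the optimal powers of $\log T$ in (2), or the smoothed value for $k=o(\log T)$. Corollary 5 does not determine the linear value when $k$ is a power of $T$. Finally, our upper bound uses minimax duality and does not give an efficient player strategy.

## Appendix

Lemmas 8–12 support the upper bound. The remaining results support the lower bounds.

**Lemma 8.** *For $n\le N$ and symmetric $G\subseteq\mathrm{lin}$,*
$$\frac{R_n}{\sqrt n}\le\frac{2R_N}{\sqrt N},\qquad\frac{V_n(G)}{\sqrt n}\le\frac{4V_N(G)}{\sqrt N}.$$

*Proof.* Both $R_n$ and $S_n(G)$ are nondecreasing, by Jensen's inequality. Repeat each vector $l=\lfloor N/n\rfloor\ge N/(2n)$ times. The sum of a block of $l$ signs is its absolute value times an independent uniform sign; if the sum is zero, use the first sign of the block. In the predictable case, let these block signs select the later vectors.

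The absolute value has mean at least $\sqrt{l/2}$, by Khintchine's inequality. Jensen's inequality now gives $R_N\ge\sqrt{l/2}\,R_n$ and $S_N(G)\ge\sqrt{l/2}\,S_n(G)$. Apply (F1). ∎

**Lemma 9.** *Let $\mu$ be a finitely supported distribution on functions in $\mathrm{cvx}$ that vanish at 0. Put $h=\inf_{\mathcal W}\sum_f\mu(f)f$. There are affine functions $a_f$, with linear parts in $\mathrm{lin}$, such that $a_f\le f$, $|a_f|\le3$ and $\sum_f\mu(f)a_f\ge h$ on $\mathcal W$.*

*Proof.* Extend each $f$ to a convex 1-Lipschitz function on $\mathfrak B$ by $v\mapsto\inf_{w\in\mathcal W}(f(w)+\|v-w\|)$. The function $\Phi((v_f)_f)=\sum_f\mu(f)f(v_f)$ is continuous and convex on $\mathfrak B^{\operatorname{supp}\mu}$. It is at least $h$ on the diagonal copy of $\mathcal W$.

By Hahn–Banach separation, $\Phi$ has a continuous affine minorant $c_0+\sum_f\mu(f)g_f(v_f)$ that is at least $h$ on this diagonal. The Lipschitz condition forces $\|g_f\|\le1$. Also $c_0\le\sum_f\mu(f)\inf_{\mathcal W}(f-g_f)$. Take $a_f=g_f+\inf_{\mathcal W}(f-g_f)$. ∎

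**Lemma 10.** *Let $\mathcal F\subseteq\mathrm{cvx}$ be a finite set of functions bounded by 1, and let $m\le T$. Call $(f,y)\in\mathcal F\times\{-1,-1+1/T,\dots,1\}$ a constraint. There is a map $\bar A$ from $(m-1)$-tuples of constraints to $\mathcal W$ with the following property. If $u$ minimizes $\sum_t\ell_t$ to within 1, then some tuple $\mathbf c$ using only functions from $\ell_{1:T}$ satisfies*
$$\sum_t|\ell_t(\bar A(\mathbf c))-\ell_t(u)|\le7TR_m/m.$$

*Proof.* Say that $w$ satisfies $(f,y)$ if $f(w)\le y$. For each set $S$ of constraints, fix $A(S)\in\mathcal W$ satisfying all of them; if no such point exists, put $A(S)=0$. Define $\bar A(\mathbf c)$ as the average of $A(\{c_i:i\in I\})$ over all subsets $I$ of the indices.

Suppose that $c_i=(f_i,y_i)$, $i\le m$, are jointly satisfiable. Put $w=A(\{c_i:\epsilon_i=1\})$ and $w_i^\pm=\mathbb E[w\mid\epsilon_i=\pm1]$. By convexity, $w_i^+$ satisfies $c_i$. Moreover $w_i^-=\bar A(\mathbf c_{-i})$, where $\mathbf c_{-i}$ omits $c_i$. Choose $x_i\in\mathrm{lin}$ norming $w_i^+-w_i^-=2\mathbb E[\epsilon_iw]$. Then
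$$\sum_i\big(f_i(\bar A(\mathbf c_{-i}))-y_i\big)_+\le\sum_i\|w_i^+-w_i^-\|=2\,\mathbb E\Big[\Big(\sum_i\epsilon_ix_i\Big)(w)\Big]\le2R_m.$$

Now draw the $c_i$ independently and uniformly from the $T$ constraints $(\ell_t,\lceil T\ell_t(u)\rceil/T)$, all of which $u$ satisfies. The $m$ terms on the left have equal expectations, and $c_i$ is independent of $\mathbf c_{-i}$. Hence some $(m-1)$-tuple $\mathbf c$ gives differences $d_t=\ell_t(\bar A(\mathbf c))-\ell_t(u)$ with $\sum_t(d_t)_+\le2TR_m/m+1$.

Near-optimality of $u$ gives $\sum_td_t\ge-1$. Therefore $\sum_t|d_t|\le4TR_m/m+3$. The claim follows because $R_m\ge1$ and $m\le T$. ∎

**Lemma 11.** *Let $a_t^\pm$, $t\le T$, be predictable affine functions whose linear parts lie in a symmetric set $G\subseteq\mathrm{lin}$, $G\ne\{0\}$. For each $n\ge1$, there is a family of at most $(4T+1)^{n-1}$ predictable sequences $v_t^\pm\in a_t^\pm(\mathcal W)$ with the following property. For every realization of the signs and every $u\in\mathcal W$, some member satisfies $|v_t^\pm-a_t^\pm(u)|\le2V_n(G)/n$ for all $t$.*

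*Proof.* Fix an $n$-round strategy for $G$ with regret at most $2V_n(G)$. Each word in $\{-1,0,1\}^{2T}$ with fewer than $n$ nonzero entries defines a predictable sequence as follows. Process $a_1^+,a_1^-,a_2^+,\dots$ in order. At a function $a$ with linear part $g$, output $a(w)$, where $w$ is the strategy's current choice. If the corresponding entry of the word is $\pm1$, give the strategy the loss $\pm g$. There are at most $(4T+1)^{n-1}$ such words.

Given the signs and $u$, choose the entry $\operatorname{sign}g(w-u)$ when $|g(w-u)|>2V_n(G)/n$, and zero otherwise. An $n$-th nonzero entry would make the regret exceed $2V_n(G)$. So this word belongs to the family.

The output $a(w)$ has the required accuracy at every zero entry. To obtain accuracy at the other positions as well, modify the construction to allow repeated updates at one position, and output $a(w)$ only *after* these updates. Given $u$, keep updating at the current position until $|g(w-u)|\le2V_n(G)/n$. The same regret argument shows that there are at most $n-1$ updates in total. They are described by an ordered list of at most $n-1$ pairs (position, sign), with nondecreasing positions. There are at most $(4T+1)^{n-1}$ such lists, and each defines a predictable sequence. This is the required family. ∎

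**Lemma 12.** *Let $\lambda>0$, and let $\mathcal D$ be a finite family of predictable sequences of pairs with $\lambda|\Delta_t^\pm|\le1/10$. Then*
$$\mathbb E\max_{\Delta\in\mathcal D}\sum_t\Big[\Delta_t^{-\epsilon_t}-\Delta_t^{\epsilon_t}-4\lambda(\Delta_t^{\epsilon_t})^2\Big]\le\frac{\ln|\mathcal D|}\lambda.$$

*Proof.* For $|x|,|y|\le1/10$,
$$\tfrac12\big(e^{y-x-4x^2}+e^{x-y-4y^2}\big)=e^{-2(x^2+y^2)}\cosh\big((y-x)(1+2x+2y)\big)\le1.$$
The inequality uses $\cosh z\le e^{z^2/2}$, $(y-x)^2\le2(x^2+y^2)$ and $1.4^2<2$. Apply it in each round with $x=\lambda\Delta_t^+$ and $y=\lambda\Delta_t^-$. For each $\Delta$, the exponential of $\lambda$ times the sum then has mean at most 1. Bound the maximum of these exponentials by their sum and apply Jensen's inequality. ∎

The next lemma finds long martingales whose blocks have controlled norms.

**Lemma 13.** *Let $1/2<\beta'<\beta$ and let $L\ge1$ be an integer. For infinitely many $N$ there are predictable $x_1,\dots,x_N\in\mathrm{lin}$ with the following properties. Put $t_i=\lfloor iN/L\rfloor$ and $X_i=S_N^{-1}\sum_{t\le t_i}\epsilon_tx_t$. As $N\to\infty$ along these values,*

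*(a) $\sqrt N/S_N\to0$;*

*(b) $\mathbb E\big(\|X_{i'}-X_i\|-((i'-i)/L)^{\beta'}\big)_+\to0$ for $0\le i<i'\le L$;*

*(c) $\mathbb E\big|\|X_L\|-1\big|\to0$.*

*Proof.* By (F2), $S_n/n^{\beta'}$ is unbounded. So infinitely many $N$ satisfy
$$S_n\le(n/N)^{\beta'}S_N\quad\text{for all }n\le N.\tag{10}$$
Taking $n=1$ gives $S_N\ge N^{\beta'}$, which proves (a).

We next show that every predictable sequence in $\mathrm{lin}$ satisfies
$$\mathbb E\Big(\Big\|\sum_{t\le n}\epsilon_tx_t\Big\|-S_n\Big)_+\le\sqrt n.\tag{11}$$
Let $\Phi_l(v)$ be the supremum of $\mathbb E\|v+\sum_{t\le l}\epsilon_tx_t'\|$ over predictable $x_t'\in\mathrm{lin}$. This function is 1-Lipschitz, and
$$\Phi_l(v)\ge\tfrac12\big(\Phi_{l-1}(v+x)+\Phi_{l-1}(v-x)\big)\quad\text{for all }x\in\mathrm{lin}.$$
For the partial sums $M_t=\sum_{s\le t}\epsilon_sx_s$, it follows that
$$\Phi_{n-t}(M_t)-\Phi_{n-t+1}(M_{t-1})\le\epsilon_tc_t,$$
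where $c_t=\frac12\big(\Phi_{n-t}(M_{t-1}+x_t)-\Phi_{n-t}(M_{t-1}-x_t)\big)$ is predictable and $|c_t|\le1$. Summing gives $\|M_n\|-S_n\le\sum_t\epsilon_tc_t$, which proves (11).

For each $N$ as in (10), choose $x_{1:N}$ within 1 of the supremum defining $S_N$. Apply (11) to the block $(t_i,t_{i'}]$, conditionally on the earlier signs. With (10) and (a), this gives (b). Finally, $\mathbb E\|X_L\|\to1$ and $\mathbb E(\|X_L\|-1)_+\to0$ together give (c). ∎

**Lemma 14.** *$V_T\ge T^\beta$ for every $T\ge1$.*

*Proof.* If $\beta=1/2$, then $V_T\ge R_T\ge\sqrt T$ by (F1) and (F3).

Otherwise fix $\beta'\in(1/2,\beta)$ and apply Lemma 13 with $L=T$. Put $Y_i=T^{\beta'}(X_i-X_{i-1})$, and let the adversary play $\ell_i=Y_i/\max\{1,\|Y_i\|\}$. By (b), $\mathbb E\|\ell_i-Y_i\|\to0$. The player's choice $w_i$ depends only on earlier blocks, so $\mathbb EY_i(w_i)=0$. Every strategy therefore has expected regret at least
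$$\mathbb E\Big\|\sum_iY_i\Big\|-2\sum_i\mathbb E\|\ell_i-Y_i\|.$$
By (c), this tends to $T^{\beta'}$. Let $\beta'\uparrow\beta$. ∎

*Proof of Theorem 7.* If $\beta=1/2$, then $\alpha=1/2$. Take the $z_s$ from (F3), with $p=2$ and $\delta$ small. The functional $\sum a_sz_s\mapsto\gamma\sum_{s\preceq\sigma}a_s$ has norm at most $\gamma\sqrt D/(1-\delta)<1$, and (F4) gives $u_\sigma$.

Now let $\beta>1/2$. Choose $\beta'\in(1/2,\beta)$, then an integer $L$, and then $\delta>0$, so that
$$\gamma D^{1-\beta'}+D(L^{-\beta'}+2\delta)<1-\delta,\qquad2\delta L\le\eta.\tag{12}$$
Write $\psi(l)=(l/L)^{\beta'}+\delta$. Take the martingales of Lemma 13, and choose $u=u(\epsilon)\in\mathcal W$ with $X_L(u)\ge\|X_L\|-\delta/2$. With probability tending to 1,
$$X_L(u)\ge1-\delta\quad\text{and}\quad\|X_{i'}-X_i\|\le\psi(i'-i)\ \text{ for all }i<i'.\tag{13}$$

**Fixing a profile.** Under (13), the vector $(X_i(u))_{i=0}^L$ lies in $[-2,2]^{L+1}$. Partition this cube into finitely many cells of diameter at most $\delta$ in the maximum norm. Along a subsequence of $N$, one cell has the following property: the event $\mathcal A$ that (13) holds and the vector lies in this cell has probability at least some fixed $\pi>0$.

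Fix a vector $(A_i)$ attained on $\mathcal A$ for one such $N$. Then $A_0=0$, $A_L\ge1-\delta$ and $A_{i+1}-A_i\le\psi(1)$. For every $N$ in the subsequence, $|X_i(u)-A_i|\le\delta$ on $\mathcal A$.

**Choosing $D$ blocks.** Set $i_0=0$. Let $i_j$ be the least $i>i_{j-1}$ with
$$A_i-A_{i_{j-1}}\ge\gamma\,\psi(i-i_{j-1}).$$
Suppose this process stops before producing $i_D$. Including the remainder, it then splits $[0,L]$ into at most $D$ intervals. By minimality, $A$ increases by at most $\gamma\psi(l)+\psi(1)$ on each such interval of length $l$. Hölder's inequality gives
$$A_L\le\gamma D^{1-\beta'}+D(L^{-\beta'}+2\delta),$$
which contradicts (12). So for $1\le j\le D$ we may define
$$Z_j=\frac{\gamma}{A_{i_j}-A_{i_{j-1}}}\,(X_{i_j}-X_{i_{j-1}}).$$
The scalar factor is at most $1/\psi(i_j-i_{j-1})\le L$. On $\mathcal A$, we therefore have
$$\|Z_j\|\le1,\qquad|Z_j(u)-\gamma|\le2\delta L\le\eta.\tag{14}$$

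**Sampling a tree.** Generate the signs under $\mathbb P(\cdot\mid\mathcal A)$, splitting into two conditionally independent continuations after each of the times $t_{i_0},\dots,t_{i_{D-1}}$. Each leaf $\sigma$ receives a sequence $\epsilon^\sigma\in\mathcal A$ of length $N$. Put
$$u_\sigma=u(\epsilon^\sigma),\qquad z_s=Z_{|s|}(\epsilon^\sigma)\quad\text{for any }\sigma\succeq s.$$
This is well defined, since the leaves extending $s$ share their signs up to time $t_{i_{|s|}}$. By (14), $z_s\in\mathrm{lin}$, and the required estimate holds whenever $s\preceq\sigma$.

It remains to treat $s\not\preceq\tau$. Fix $\sigma\succeq s$. The sequences $\epsilon^\sigma$ and $\epsilon^\tau$ split at a time $t_{i_j}$ with $j<|s|$. Let $\mathcal B$ be the event $|Z_{|s|}(\epsilon^\sigma)(u(\epsilon^\tau))|>\eta$.

First consider the law $\mathbb P'$ under which the shared prefix and the two continuations consist of independent uniform signs. Given $\epsilon^\tau$, the quantity in $\mathcal B$ is a sum of at most $N$ scalar martingale differences, each bounded by $L/S_N$. Chebyshev's inequality and Lemma 13(a) give
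$$\mathbb P'(\mathcal B)\le\frac{L^2N}{\eta^2S_N^2}\to0.$$

Let $q$ be the conditional probability of $\mathcal A$ given the shared prefix. The actual law of the pair $(\epsilon^\sigma,\epsilon^\tau)$ has density
$$\frac{\mathbf 1_{\mathcal A}(\epsilon^\sigma)\mathbf 1_{\mathcal A}(\epsilon^\tau)}{\mathbb P(\mathcal A)\,q}$$
with respect to $\mathbb P'$. For any $q_0>0$, the actual probability that $q<q_0$ is at most $q_0/\pi$. The actual probability of $\mathcal B$ is therefore at most
$$\frac{q_0}\pi+\frac{\mathbb P'(\mathcal B)}{\pi q_0}.$$
Letting $N\to\infty$ and then $q_0\to0$ shows that this probability tends to zero. The number of pairs $(s,\tau)$ does not depend on $N$. Hence, for large $N$, some realization of the tree satisfies all the required estimates. ∎
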